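\documentclass[pra,aps,onecolumn,amssymb,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{The limit of greedy quantum search for Restricted Boltzmann Machines\\ with sequentially read samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy quantum search learns the two-hop neighborhood of a node in a ferromagnetic or locally consistent Restricted Boltzmann Machine (RBM) by going through the samples about $\sqrt n$ times, where $n$ is the number of visible nodes. We determine how far this can be improved when the samples are read sequentially. The learner has $S$ qubits of memory and any number of samples. In one step it applies an arbitrary quantum operation that depends on the current sample, and moves classically to an adjacent sample. Let $\alpha$ be the lower bound on the nonzero weights. For fixed two-hop degree, a fixed upper bound on the weights and at least logarithmic $S$, the optimal number of steps is $\alpha^{-4}(1+\sqrt{n/S})$ up to logarithmic factors. For very weak interactions, $\alpha\le n^{-4}$, and at least logarithmic memory per node, the optimum for the whole graph is $\alpha^{-4}(1+n/\sqrt S)$, again up to logarithmic factors. The lower bounds rest on a new tradeoff between rounds and message size for finding a biased coordinate by quantum communication among any number of players.
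\end{abstract}

\maketitle

\section{Introduction}

A Restricted Boltzmann Machine (RBM) describes $n$ visible variables that interact through a layer of hidden ones. Its structure is given by the two-hop neighborhoods of the visible nodes. Bresler, Koehler and Moitra \cite{BKM} learned these neighborhoods greedily for ferromagnetic RBMs, and Goel \cite{Goel} did so for locally consistent RBMs. With $M$ samples, a greedy step takes time about $Mn$. Zhao, Agrawal and Rebentrost \cite{ZAR} reduced this to about $M\sqrt n$ by quantum maximum finding. Their search is in superposition over the nodes, and each of its iterations goes through the samples one after another.

We ask whether the product $M\sqrt n$ is necessary. Each factor has a familiar reason. Weights of size $\alpha$ produce correlations of size $\epsilon\approx\alpha^2$, which take $\epsilon^{-2}$ samples to detect, and unstructured search takes $\Omega(\sqrt n)$ queries \cite{BBBV}. The two costs do not always multiply, however. If the sample index can be put in superposition, a bias $\epsilon$ in one of $n$ coordinates is found with $\widetilde{\mathcal O}(\sqrt n/\epsilon)$ queries \cite{WYLC}. For a classical sample index, Buchholz, K\"ubler and Sch\"olkopf conjectured a lower bound of order $\sqrt n/\epsilon^2$ in the language of bandits \cite[Conjecture 1]{BKS}. They observed that reuse of samples defeats their methods, since a second reading can undo the effect of the first.

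We prove a bound of this form under two restrictions: the samples are read sequentially, and the memory is bounded. The algorithms of Ref.~\cite{ZAR} have this form once their counts are accumulated in place. In return for these restrictions, reading a whole sample and processing it in any way costs only one step.

\begin{theorem}[Informal version of Theorems \ref{th:lower} and \ref{th:upper}]\label{th:informal}
Fix $\beta>0$ and $d\ge1$, and let $\alpha\le\min\{1/3,\beta/2\}$. Consider $(\alpha,\beta)$-non-degenerate ferromagnetic, or locally consistent, RBMs of two-hop degree at most $d$. For quantum learners with sequential sample access, $S$ qubits of memory and any number of samples, the optimal number of steps is
\begin{align*}
&\widetilde\Theta\big(\alpha^{-4}(1+\sqrt{n/S})\big) &&\text{for one neighborhood, if } S\ge C\log(n/\alpha),\\
&\widetilde\Theta\big(\alpha^{-4}(1+n/\sqrt{S})\big) &&\text{for the whole graph, if } S\ge Cn\log(n/\alpha)\text{ and }\alpha\le n^{-4}.
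\end{align*}
Here $C$ depends only on $\beta$ and $d$.
\end{theorem}

With polylogarithmic memory, then, greedy quantum search is optimal among sequential learners up to logarithms, once its sample size is reduced to $\Ord{\alpha^{-4}\log n}$. Further samples do not help, and memory $S$ saves a factor of about $\sqrt S$ in the number of passes.

The closest earlier results are of two kinds. For classical memory, Shamir \cite{Shamir} introduced the hide-and-seek problem of finding one biased coordinate, and Braverman \textit{et al.} \cite{BGMNW} proved interactive communication bounds for it. Dagan and Shamir \cite{DS} treated the detection of a correlated pair when the correlation is polynomially small. In our notation these works give $\widetilde\Omega(\alpha^{-4}n/S)$ and $\widetilde\Omega(\alpha^{-4}n^2/S)$ classical steps. Their proofs condition on a transcript, which a quantum protocol does not have.

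For quantum communication, Jain, Radhakrishnan and Sen \cite{JRS} showed that $r$-round set disjointness needs $\Omega(n/r^2)$ qubits, also with many players. Braverman, Garg, Ko, Mao and Touchette \cite{BGKMT} obtained the nearly optimal $\widetilde\Omega(n/r)$ for two players. We need the latter dependence on $r$ for arbitrarily many players. Merging the players into two teams does not work, because one team would hold enough samples to solve the problem alone. Quantum time--space tradeoffs with random access are known for other problems, see for example Refs.~\cite{KSW,HM,HHL,MZ}, but they count queries to individual entries.

Our main technical result, Theorem \ref{th:core}, supplies the missing bound. As in Ref.~\cite{JRS}, each player tries to imitate a change of its input distribution by a local operation. There, every message adds an error governed by all the information revealed so far. We choose the local operations so that the error is governed only by the conditional information in that message.

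Section \ref{sec:prelim} fixes the models. Section \ref{sec:core} proves the communication bound, and Sec.~\ref{sec:lower} applies it to ferromagnetic RBMs. Section \ref{sec:upper} gives the matching algorithm for locally consistent RBMs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. A tilde hides powers of $\log(n/\alpha)$. Hilbert spaces are finite dimensional, and a contraction is an operator of norm at most one. The von Neumann entropy $H$, the relative entropy $D$ and the conditional mutual information $I$ use natural logarithms. We use the concavity of conditional entropy, the chain rule for $I$, and the bound $I(\mathsf X;\sQ|\sB)\le2H(\sQ)$ \cite{NC}.

\textbf{Restricted Boltzmann Machines.}
An RBM $(J,f,g)$ gives the visible and hidden configuration $(x,y)\in\{\pm1\}^n\times\{\pm1\}^m$ a probability proportional to $\exp(x^{\mathsf T}Jy+f^{\mathsf T}x+g^{\mathsf T}y)$. Samples are independent draws of $x$. The RBM is \emph{ferromagnetic} if $J,f,g\ge0$ entrywise. It is \emph{locally consistent} if no column of $J$ has entries of both signs.

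\begin{defn}
An RBM is $(\alpha,\beta)$-non-degenerate if its nonzero weights satisfy $|J_{ik}|\ge\alpha$, and all the sums $|f_i|+\sum_k|J_{ik}|$ and $|g_k|+\sum_i|J_{ik}|$ are at most $\beta$.
\end{defn}

The \emph{two-hop neighborhood} $\mathcal N_2(u)$ is the smallest set $A$ of other visible nodes such that $X_u$ is independent of each remaining visible node given $X_A$. The two-hop degree is $\max_u|\mathcal N_2(u)|$. The underlying graph joins each $u$ to $\mathcal N_2(u)$.

\textbf{Quantum data input.}
\begin{defn}[Sequential learner]\label{def:seq}
Samples $x^1,\dots,x^M$ lie on a cycle, with a classical head at position $1$. The learner has $S$ qubits in a fixed initial state. In step $t\in[T]$, with the head at $i$, it applies to its memory a quantum instrument that may depend arbitrarily on $t$, $i$ and $x^i$. The outcome lies in $\{-1,0,1\}$ and is added to $i$. After $T$ steps the memory is measured to produce the output.
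\end{defn}

All stored data other than $t$ and $i$, classical or quantum, count towards $S$. The head may move adaptively. A streaming algorithm with $p$ passes is the special case of a forward-moving head and $T=pM$. One step can simulate any number of calls to the oracle $\ket j\ket0\mapsto\ket j\ket{x^i_j}$ of Ref.~\cite{ZAR} for the current sample.

\textbf{Quantum communication model.}
\begin{defn}[Protocol]\label{def:prot}
A $(K,r,q)$-protocol has $K$ players with classical inputs and a coordinator with no input. All have unlimited quantum memory, and they may share a state that is independent of the inputs. In each of $r$ visits, the coordinator chooses a player by a measurement and sends that player $q$ qubits. The player applies a channel, depending on its input, to these qubits and its memory, and returns the $q$ qubits. Finally the coordinator announces a classical output.
\end{defn}

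\textbf{Quantum maximum finding.}
\begin{theorem}[D\"urr and H{\o}yer \cite{DH}]\label{th:DH}
For $\delta\le1/2$, a largest of $G$ elements can be found with probability $1-\delta$ using $\mathcal O(\sqrt G\log(1/\delta))$ coherent comparisons and $\Ord{\log(G/\delta)}$ qubits.
\end{theorem}

\section{Quantum communication for hide-and-seek}\label{sec:core}

In hide-and-seek, player $b\in[K]$ holds a string $s_b\in\{\pm1\}^N$, and all $KN$ bits are independent. Under $\mathbb P_0$ they are unbiased. Under $\mathbb P_j$, for $j\in[N]$, the bits $s_{1j},\dots,s_{Kj}$ have mean $1/2$ and the rest are unbiased. We first construct the local operations, then bound their cost by an information quantity, and finally combine the players.

\textbf{Local operations.}
Let $\Psi,\Psi'$ be unit vectors of a composite system. For a subsystem $\sB$, let $\sigma_\sB$ and $\rho_\sB$ be the reduced states of $\Psi$ and $\Psi'$, respectively. Assume that they have the same support, and take all powers on that support. Define
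\begin{equation}
X_\sB=\int_{\mathbb R}\sigma_\sB^{1/2+i\tau}\rho_\sB^{-1/2-i\tau}\,d\mu(\tau),\qquad
d\mu(\tau)=\frac{\pi\,d\tau}{2\cosh^2(\pi\tau)},\qquad
\Phi_\sB(\Psi,\Psi')=X_\sB\Psi'.
\end{equation}
Up to scaling, $\mu$ is the probability measure in the universal recovery map of Junge \textit{et al.} \cite{JRSWW}. Part (d) below uses Petz's proof of data processing \cite{Petz} and the resolvent estimate of Carlen and Vershynina \cite{CV}. Averaging over $\mu$ gives a bound with no dependence on the dimensions or the spectra.

\begin{lemma}\label{lem:local}
The vector $\Phi_\sB=\Phi_\sB(\Psi,\Psi')$ has the following properties.
\begin{itemize}
\item[(a)] $\Phi_\sB=\Gamma\Psi$ for some contraction $\Gamma$ acting on the complement of $\sB$.
\item[(b)] If a unitary $U$ acts only on $\sB$, or only on its complement, then $\Phi_\sB(U\Psi,U\Psi')=U\Phi_\sB$.
\item[(c)] If $\sigma_\sB=\rho_\sB$, then $\Phi_\sB=\Psi'$.
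\item[(d)] If $\sQ$ is disjoint from $\sB$, and $\sigma_{\sQ\sB},\rho_{\sQ\sB}$ have the same support, then
\begin{equation}\label{eq:key}
\|\Phi_{\sQ\sB}-\Phi_\sB\|^2\le D(\sigma_{\sQ\sB}\|\rho_{\sQ\sB})-D(\sigma_\sB\|\rho_\sB).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For each $\tau$, the vector $\sigma_\sB^{1/2+i\tau}\rho_\sB^{-1/2-i\tau}\Psi'$ purifies $\sigma_\sB$. It is therefore obtained from $\Psi$ by a unitary on the complement of $\sB$. The set of vectors $\Gamma\Psi$, with $\Gamma$ a contraction on that complement, is compact and convex. This proves (a). Parts (b) and (c) follow from the definition.

For (d), restrict $\sB$ to the support of $\rho_\sB$, and abbreviate $\sigma=\sigma_{\sQ\sB}$ and $\rho=\rho_{\sQ\sB}$. Regard operators as vectors with the Hilbert--Schmidt inner product. For operators $Z$ on $\sQ\sB$ and $Y$ on $\sB$, put
\[
\Delta Z=\sigma Z\rho^{-1},\qquad \Delta_0Y=\sigma_\sB Y\rho_\sB^{-1},\qquad VY=Y\rho_\sB^{-1/2}\rho^{1/2},\qquad \xi=\rho^{1/2},\qquad\xi_0=\rho_\sB^{1/2}.
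\]
The maps $\Delta$ and $\Delta_0$ are positive semidefinite, $V$ is an isometry, and $V\xi_0=\xi$. If $\Pi$ projects onto the support of $\rho$, then
\begin{equation}\label{eq:compress}
\langle VY,\Delta VY\rangle=\Tr\big[\rho_\sB^{-1/2}Y^\dagger\sigma Y\rho_\sB^{-1/2}\Pi\big]\le\Tr\big[Y^\dagger\sigma_\sB Y\rho_\sB^{-1}\big]=\langle Y,\Delta_0Y\rangle.
\end{equation}
For $t>0$ let
\[
w_t=(t+\Delta)^{-1}\xi-V(t+\Delta_0)^{-1}\xi_0,\qquad
\gamma_t=\langle\xi,(t+\Delta)^{-1}\xi\rangle-\langle\xi_0,(t+\Delta_0)^{-1}\xi_0\rangle.
\]
Expanding the quadratic form and using Eq.~(\ref{eq:compress}) gives
\begin{equation}\label{eq:resolvent}
t\|w_t\|^2\le\langle w_t,(t+\Delta)w_t\rangle\le\gamma_t.
\end{equation}
We have $D(\sigma\|\rho)=\langle\xi,\Delta\ln\Delta\,\xi\rangle$ and $\langle\xi,\Delta\xi\rangle=\|\xi\|^2=1$, and likewise on $\sB$. Since $x\ln x=\int_0^\infty\big(\frac x{1+t}-1+\frac t{t+x}\big)dt$, the right side of Eq.~(\ref{eq:key}) equals $\int_0^\infty t\gamma_t\,dt$.

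The Fourier transform of $\mu$ is $\int e^{iz\tau}d\mu(\tau)=z/(2\sinh(z/2))$. Hence
\[
F(x):=\int x^{1/2+i\tau}d\mu(\tau)=\frac{x\ln x}{x-1}=\int_0^\infty\Big(1-\frac t{t+x}\Big)\frac{dt}{1+t}.
\]
Now $F(\Delta)\xi=X_{\sQ\sB}\,\rho^{1/2}$ and $VF(\Delta_0)\xi_0=X_\sB\,\rho^{1/2}$. By Eq.~(\ref{eq:resolvent}) and the Cauchy--Schwarz inequality,
\[
\|\Phi_{\sQ\sB}-\Phi_\sB\|=\|(X_{\sQ\sB}-X_\sB)\rho^{1/2}\|_{2}
=\Big\|\int_0^\infty\frac{t\,w_t}{1+t}\,dt\Big\|
\le\int_0^\infty\frac{\sqrt{t\gamma_t}}{1+t}\,dt
\le\Big(\int_0^\infty t\gamma_t\,dt\Big)^{1/2}.\qedhere
\]
\end{proof}

\textbf{Conditional information.}
The next lemma bounds the right side of Eq.~(\ref{eq:key}) when the two states differ in the bias of one bit.

\begin{lemma}\label{lem:info}
Let $\sQ\sB$ be in the state $\omega^\pm$ when an unbiased classical bit $s$ equals $\pm1$. Put $\omega^\theta=\frac{1+\theta}2\omega^++\frac{1-\theta}2\omega^-$. Then
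\[
D(\omega^0_{\sQ\sB}\|\omega^{1/2}_{\sQ\sB})-D(\omega^0_\sB\|\omega^{1/2}_\sB)\le2I(s;\sQ|\sB),
\]
where the superscripts are values of $\theta$.
\end{lemma}

\begin{proof}
The function $h(\theta)=-H(\sQ|\sB)_{\omega^\theta}$ is convex on $[-1,1]$. It is smooth in the interior, where the support of $\omega^\theta$ is constant. Differentiating the entropies shows that the left side equals $h(0)-h(\frac12)+\frac12h'(\frac12)$. The right side equals $h(1)+h(-1)-2h(0)$. Subtracting the tangent at $0$ changes neither expression, so assume $h\ge0$ and $h(0)=0$. By convexity, $\frac12h'(\frac12)\le h(1)-h(\frac12)$. The left side is thus at most $h(1)$, and the right side is at least $h(1)$.
\end{proof}

\textbf{Main result.}
As in quantum information complexity \cite{Touchette}, we charge each message a conditional mutual information.

\begin{theorem}\label{th:core}
For every $(K,r,q)$-protocol for hide-and-seek and all sets of outputs $E_1,\dots,E_N$,
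\begin{equation}
\sum_{j=1}^N\Big(\sqrt{\mathbb P_j(E_j)}-\sqrt{\mathbb P_0(E_j)}\Big)_+^2\le16\,r^2\ln(eK2^q).
\end{equation}
\end{theorem}

\begin{proof}
\emph{1) Purification.}
Let $\sA_b$ contain the input and all memory and ancillas of player $b$. Let $\sQ$ be the message register, enlarged by one idle state $\ket\bot$. A player can count its visits, so a single unitary $U_b$ on $\sA_b\sQ$ describes all of them. It uses $s_b$ only as a control, and it is the identity when $\sQ$ is idle.

In round $t$ the coordinator applies a unitary $W_t$ to its registers and $\sQ$. This writes the chosen player $b_t$ into a fresh record, which is afterwards used only as a control. Then $U_{b_t}$ is applied. Call the whole round $G_t$. A final unitary $W_{r+1}$ writes the output and swaps $\sQ$ with a fresh idle register.

Fix $j\in[N]$. Start with the inputs in uniform superposition and a purification of the shared state. Add a register $\sR$, which nobody touches, holding coherent copies of the bits $s_{bi}$ for all $b$ and all $i<j$. Let $\Psi_0$ be this initial state and $\Psi_t=G_t\Psi_{t-1}$. The diagonal operator
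\[
\Lambda_b=\sqrt{1+s_{bj}/2}
\]
on $\sA_b$ commutes with every gate. The output has law $\mathbb P_0$ in $W_{r+1}\Psi_r$, and law $\mathbb P_j$ in $W_{r+1}\prod_b\Lambda_b\Psi_r$.

\emph{2) One player against the rest.}
For $\pi\in[K]^t$, let $P_\pi$ project onto the first $t$ records being $\pi$, and let $k_b(\pi)$ count the occurrences of $b$ in $\pi$. For $k\in[r]$, let $\mathcal S_{b,k}$ consist of the sequences of length at most $r$ that end with the $k$-th occurrence of $b$. None of these is a prefix of another, so their projectors are mutually orthogonal. Stop each branch at its $k$-th visit to $b$, if there is one:
\[
\Psi^-_{b,k}=\sum_{\pi\in\mathcal S_{b,k}}P_\pi W_{|\pi|}\Psi_{|\pi|-1}+\sum_{\pi\in[K]^r:\ k_b(\pi)<k}P_\pi W_{r+1}\Psi_r,
\qquad\Psi^+_{b,k}=U_b\Psi^-_{b,k},\qquad\Psi^+_{b,0}=\Psi_0.
\]
A unitary that does not act on $\sA_b$ takes $\Psi^+_{b,k}$ to $\Psi^-_{b,k+1}$. Namely, for $t=1,\dots,r+1$, controlled on the first $t-1$ records containing $b$ exactly $k$ times, apply $W_t$, and then apply $U_{b_t}$ if $t\le r$ and $b_t\neq b$.

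Let $\sB$ be everything except $\sA_b$ and $\sQ$. For $\Psi=\Psi^\pm_{b,k}$, abbreviate $\Phi_\sB(\Psi)=\Phi_\sB(\Psi,\Lambda_b\Psi)$, and similarly for $\sQ\sB$. Tracing out $\sA_b$ leaves a mixture over $s_b$. The reduced states of $\Psi$ and $\Lambda_b\Psi$ on $\sQ\sB$ are therefore the states of Lemma \ref{lem:info} with $\theta=0$ and $\theta=1/2$, for the bit $s=s_{bj}$. In particular they have the same support.

By Lemma \ref{lem:local}(a), choose contractions $\Gamma_{b,k}$ on $\sA_b$ with $\Gamma_{b,k}\Psi^+_{b,k}=\Phi_{\sQ\sB}(\Psi^+_{b,k})$. By part (b), also $\Gamma_{b,k}\Psi^-_{b,k+1}=\Phi_{\sQ\sB}(\Psi^-_{b,k+1})$. Initially the state of $\sQ\sB$ is independent of $s_{bj}$, so part (c) gives
\begin{equation}\label{eq:start}
\Gamma_{b,0}\Psi_0=\Lambda_b\Psi_0.
\end{equation}
Define the error of the $k$-th visit by $e_{b,k}=(\Gamma_{b,k}U_b-U_b\Gamma_{b,k-1})\Psi^-_{b,k}$. As $U_b$ does not act on $\sB$, part (b) yields
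\[
e_{b,k}=\big[\Phi_{\sQ\sB}(\Psi^+_{b,k})-\Phi_\sB(\Psi^+_{b,k})\big]-U_b\big[\Phi_{\sQ\sB}(\Psi^-_{b,k})-\Phi_\sB(\Psi^-_{b,k})\big].
\]
Lemma \ref{lem:local}(d) and Lemma \ref{lem:info} now give
\begin{equation}\label{eq:error}
\|e_{b,k}\|^2\le4I^+(s_{bj};\sQ|\sB)+4I^-(s_{bj};\sQ|\sB),
\end{equation}
where $I^\pm$ is evaluated in $\Psi^\pm_{b,k}$ after measuring $s_b$.

\emph{3) Summing over the coordinates.}
Write $\sB=\sB_0\sR$. The copies in $\sR$ of the bits of player $b$ are now classical. The copies of the other players' bits are produced by an isometry on $\sB_0$, which contains the originals, so removing them changes no conditional entropy. Thus
\[
I^\pm(s_{bj};\sQ|\sB)=I^\pm(s_{bj};\sQ|\sB_0,s_{b1},\dots,s_{b,j-1}).
\]
The right side is evaluated in the run without $\sR$, whose state does not depend on $j$. By the chain rule, its sum over $j$ is $I^\pm(s_b;\sQ|\sB_0)\le2H(\sQ)$.

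Let $p_{b,k}$ be the probability under $\mathbb P_0$ that $b$ is visited at least $k$ times. In $\Psi^\pm_{b,k}$ the register $\sQ$ is idle with probability $1-p_{b,k}$. Hence $H(\sQ)\le p_{b,k}\,q\ln2+h_2(p_{b,k})$, where $h_2$ is the binary entropy. The $Kr$ numbers $p_{b,k}$ sum to $r$, so concavity gives $\sum_{b,k}h_2(p_{b,k})\le Kr\,h_2(1/K)\le r\ln(eK)$. Displaying the dependence on $j$, we obtain from Eq.~(\ref{eq:error})
\begin{equation}\label{eq:budget}
\sum_j\sum_{b,k}\|e^{(j)}_{b,k}\|^2\le16\,r\ln(eK2^q).
\end{equation}

\emph{4) All players together.}
Fix $j$ again and define the contraction
\[
\Gamma^{(t)}=\sum_{\pi\in[K]^t}P_\pi\prod_b\Gamma_{b,k_b(\pi)}.
\]
Operators of different players commute, so Eq.~(\ref{eq:start}) implies $\Gamma^{(0)}\Psi_0=\prod_b\Lambda_b\Psi_0$. The unitary $W_t$ commutes with $\Gamma^{(t-1)}$. If $\pi\in[K]^t$ ends in $b$ and $k=k_b(\pi)$, then $P_\pi W_t\Psi_{t-1}=P_\pi\Psi^-_{b,k}$. With $b$ and $k$ determined by $\pi$ in this way,
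\[
v_t:=\Gamma^{(t)}\Psi_t-G_t\Gamma^{(t-1)}\Psi_{t-1}=\sum_{\pi\in[K]^t}\Big(\prod_{b'\ne b}\Gamma_{b',k_{b'}(\pi)}\Big)P_\pi e_{b,k}.
\]
The summands are orthogonal and the products are contractions. Therefore
\[
\sum_{t=1}^r\|v_t\|^2\le\sum_{b,k}\sum_{\pi\in\mathcal S_{b,k}}\|P_\pi e_{b,k}\|^2\le\sum_{b,k}\|e_{b,k}\|^2.
\]
Put $\delta_j=\|\Gamma^{(r)}\Psi_r-\prod_b\Lambda_b\Psi_r\|$. Telescoping gives $\delta_j\le\sum_t\|v_t\|$, so $\delta_j^2\le r\sum_{b,k}\|e_{b,k}\|^2$.

Finally, the contraction $\Gamma^{(r)}$ commutes with $W_{r+1}$ and with the projector onto the outputs in $E_j$. Hence $\sqrt{\mathbb P_j(E_j)}\le\sqrt{\mathbb P_0(E_j)}+\delta_j$. Summing $\delta_j^2$ with Eq.~(\ref{eq:budget}) proves the theorem.
\end{proof}

\section{Lower bounds for ferromagnetic RBMs}\label{sec:lower}

\textbf{Hard instances.}
Let $\alpha\le1/3$ and $\epsilon=\tanh^2\alpha$, so that $\alpha^2/2\le\epsilon\le\alpha^2$. Let $\mathcal R_0$ be the RBM whose weights and fields all vanish. For a pair $j=\{a,b\}$ of visible nodes, let $\mathcal R_j$ have zero fields and one hidden node, joined to $a$ and $b$ with weight $\alpha$. Writing $x_j=x_ax_b$, its visible law is
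\begin{equation}
\mathcal R_j(x)=2^{-n}(1+\epsilon x_j),
\end{equation}
and its underlying graph has the single edge $j$. These RBMs are ferromagnetic and have two-hop degree at most one. They are $(\alpha,\beta)$-non-degenerate for every $\beta\ge2\alpha$. We use two families $\mathcal F$ of pairs: the \emph{star} of the $n-1$ pairs containing $u$, and the family of all pairs.

A first consequence needs no restriction on memory or on the order of access. It shows that no other encoding of individual samples into small oracles can improve the exponent $1/2$.

\begin{corollary}\label{cor:oracle}
Suppose that each of $M$ samples is given by an oracle on $q\ge1$ qubits, which may be any channel determined by that sample. The oracle to be called is chosen classically and adaptively. For $\alpha\le1/3$, deciding with probability $2/3$ whether $\mathcal N_2(u)$ is empty, on $\mathcal R_0$ and the star instances, takes $\Omega\big(\sqrt{n/(q+\log M)}\big)$ calls.
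\end{corollary}

\begin{proof}
Player $b\in[M]$ builds one sample from $s_b$. It draws $x_u$ uniformly and then the other $x_v$ independently with mean $2\epsilon s_{bv}x_u$. This turns $\mathbb P_0$ into samples of $\mathcal R_0$, and $\mathbb P_v$ into samples of $\mathcal R_{\{u,v\}}$. Each call is one visit, so Theorem \ref{th:core} applies.
\end{proof}

\textbf{Blocks of samples.}
To gain the factor $\alpha^{-4}$, we let each player produce a block of
\begin{equation}
L=\max\Big\{1,\Big\lfloor\frac1{1800\,\epsilon^2\ln n}\Big\rfloor\Big\}
\end{equation}
samples. Cutting a stream into blocks, and using that pair statistics of long blocks are almost independent, follows the classical argument of Dagan and Shamir \cite{DS}.

\begin{lemma}\label{lem:block}
Let $\mathcal F$ be the star, or let $\mathcal F$ be all pairs and $\alpha\le n^{-4}$. Let $\nu_0$ be the uniform law on $\{\pm1\}^{\mathcal F}$, and $\nu_j=(1+s_j/2)\nu_0$ for $j\in\mathcal F$. There is one randomized map that, for every $j\in\mathcal F\cup\{0\}$, takes $\nu_j$ to within total variation distance $\Ord{n^{-2}}$ of $L$ independent samples of $\mathcal R_j$.
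\end{lemma}

The proof is in Appendix \ref{app:block}.

\textbf{Main result.}

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\alpha\le1/3$ and $S\ge\log_2(n/\alpha)$. Consider a sequential learner with $S$ qubits, $T$ steps and any number of samples.
\begin{itemize}
\item[(a)] If it decides whether $\mathcal N_2(u)$ is empty with probability at least $2/3$ on $\mathcal R_0$ and on each $\mathcal R_{\{u,v\}}$, then
\[
T\ge\frac c{\alpha^4}\Big(1+\frac{\sqrt{n/S}}{\ln n}\Big).
\]
\item[(b)] If $\alpha\le n^{-4}$ and it decides whether the underlying graph has an edge with probability at least $2/3$ on $\mathcal R_0$ and on each $\mathcal R_{\{a,b\}}$, then
\[
T\ge\frac c{\alpha^4}\Big(1+\frac{n/\sqrt S}{\ln n}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the relevant family and $N=|\mathcal F|$. The head can read only a fixed set of at most $2T$ samples, and $D(\mathcal R_j\|\mathcal R_0)\le\epsilon^2$. Pinsker's inequality gives $T\ge1/(9\epsilon^2)$. This proves the first term, and the whole claim if $N/S\le\ln^2n$. Assume $N/S>\ln^2n$. Since $L\ge1/(3600\epsilon^2\ln n)$, it is enough to refute
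\begin{equation}\label{eq:assume}
T\le c'L\sqrt{N/S}
\end{equation}
for a small absolute constant $c'>0$.

If $M\le L$, regard the cycle as one block. Otherwise cut it into $\lceil M/L\rceil$ arcs of at most $L$ samples, and rotate the cuts by a uniformly random shared offset. The path of the head is independent of the offset, so it crosses at most $2T/L$ cuts in expectation. Except with probability $1/100$, the run consists of at most
\[
r=1+\lceil200T/L\rceil\le2+200c'\sqrt{N/S}
\]
stays in a block. Abort it after that many stays. Only $2r-1\le n$ blocks can then be reached, and we give each to one of $K=n$ players.

A stay is simulated by a visit. The message contains the memory of the learner, the step number and the displacement of the head. By Eq.~(\ref{eq:assume}), it has $q=S+\Ord{\log(n/\alpha)}=\Ord S$ qubits. Shorter runs are padded with visits that do nothing.

Each player generates its block from a hide-and-seek input by Lemma \ref{lem:block}. This changes the output probabilities by $\Ord{1/n}$ in total. Let $E$ be the event that the learner reports an edge. For large $n$ we have $\mathbb P_0(E)\le0.35$ and $\mathbb P_j(E)\ge0.65$ for all $j\in\mathcal F$. Since $\sqrt{0.65}-\sqrt{0.35}>1/5$, Theorem \ref{th:core} gives
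\[
N/25\le16r^2\ln(en2^q)=\Ord{r^2S}.
\]
Thus $r=\Omega(\sqrt{N/S})$. As $\sqrt{N/S}>\ln n$, this contradicts the upper bound on $r$ when $c'$ is small and $n$ is large.
\end{proof}

\section{A matching algorithm for locally consistent RBMs}\label{sec:upper}

In this section $\beta$ and the bound $d\ge1$ on the two-hop degree are fixed, and implicit constants may depend on them.

\textbf{Classical greedy algorithm.}
Goel's algorithm \cite{Goel} grows a set $A$ by adding a node $v\notin A\cup\{u\}$ that maximizes the empirical value $\widehat C_u(v|A)$ of
\[
C_u(v|A)=\E\,\Cov(X_u,X_v\,|\,X_A).
\]
The analysis in Refs.~\cite{Goel,ZAR} allows on the order of $\alpha^{-4}$ iterations, and its sample size is exponential in that number. To match Theorem \ref{th:lower}, we show that the number of iterations need not depend on $\alpha$. Put
\begin{equation}
c_0=\frac{16}{(1+e^{2\beta})^4\cosh^2\beta},\qquad k^*=\Big\lceil\frac{4d^3}{c_0^2}\Big\rceil,\qquad\eta=\frac{c_0\alpha^2}4.
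\end{equation}

\begin{algorithm}[H]
\caption{\textsc{GreedyNbhd}$(u)$}\label{alg}
\begin{algorithmic}[1]
\State $A\gets\emptyset$.
\For{$\min\{k^*,n-1\}$ iterations}
\State Add to $A$ a node $v\notin A\cup\{u\}$ that maximizes $\widehat C_u(v|A)$.\label{step:max}
\EndFor
\State Return $\{v\in A:\widehat C_u(v|A\setminus\{v\})\ge2\eta\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Consider an $(\alpha,\beta)$-non-degenerate locally consistent RBM with $\alpha\le1/3$ and two-hop degree at most $d$. With $M=\Ord{\alpha^{-4}\log n}$ samples, with probability at least $9/10$, Algorithm \ref{alg} returns $\mathcal N_2(u)$ for every $u$, however ties are broken.
\end{lemma}

The proof is in Appendix \ref{app:greedy}.

\textbf{Quantum greedy algorithm.}
We perform step \ref{step:max} by quantum maximum finding, as in Ref.~\cite{ZAR}, but search over groups of nodes. Implementing a search query by passes over a stream is a known device \cite{Montanaro}.

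\textbf{Main result.}

\begin{theorem}\label{th:upper}
Let $\lambda=\log_2(n/\alpha)$. There is a constant $C=C(\beta,d)$ such that, for the RBMs of Lemma \ref{lem:greedy}, a sequential learner with $S$ qubits and $M=\Ord{\alpha^{-4}\log n}$ samples can do the following with probability at least $2/3$.
\begin{itemize}
\item[(a)] If $S\ge C\lambda$, it finds $\mathcal N_2(u)$ in $\mathcal O\big(M(1+\sqrt{n\lambda/S})\big)$ steps.
\item[(b)] If $S\ge Cn\lambda$, it finds the underlying graph in $\mathcal O\big(M(1+n\sqrt{\lambda/S})\log n\big)$ steps.
\end{itemize}
In both cases the head only moves forward.
\end{theorem}

\begin{proof}
The value $\widehat C_u(v|A)$ is determined by the counts of the $2^{|A|+2}=\Ord1$ patterns on $A\cup\{u,v\}$. These counts occupy $\Ord\lambda$ qubits. Divide the candidates into $\Ord{n/\kappa}$ groups of size at most $\kappa=\Theta(\min\{n,S/\lambda\})$.

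Controlled on a group index, one pass reversibly adds up the counts for all nodes in the group. A second pass subtracts them. In between, the largest score in the group is a function of the memory. Two groups can therefore be compared coherently with $\Ord1$ passes and $\Ord{\kappa\lambda}$ qubits. By Theorem \ref{th:DH}, a best group is found with error at most $1/(10k^*)$ in $\mathcal O(\sqrt{n/\kappa})$ passes. One more pass identifies its best node. The final pruning also takes one pass. Lemma \ref{lem:greedy} and a union bound prove (a).

For (b), run this procedure for all $n$ nodes side by side, sharing the passes. Give each run $\lfloor S/n\rfloor$ qubits, and reduce the error of each maximum finding to $1/(10k^*n)$.
\end{proof}

Ferromagnetic RBMs are locally consistent, so Theorems \ref{th:lower} and \ref{th:upper} together prove Theorem \ref{th:informal} for both classes.

\section{Discussion and conclusion}

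We have determined, up to logarithmic factors, the number of sequential sample reads that a quantum learner needs to find a two-hop neighborhood, jointly in $n$, $S$ and $\alpha$. With groups of one node, each step of our algorithm makes only a constant number of entry queries. For sequential learners with polylogarithmic memory, the answer $\widetilde\Theta(\alpha^{-4}\sqrt n)$ therefore remains the same if entry queries are charged as well as steps.

The results have the following limits. For large $S$, the upper bound counts steps, and the number of gates per step grows with $S$. We have not optimized the dependence on $\beta$ and $d$. The whole-graph lower bound is proved only for $\alpha\le n^{-4}$, and is matched only with logarithmic memory per node or more. Finally, the factor $\alpha^{-4}$ in front of $\sqrt{n/S}$ uses sequential access. For arbitrary order we prove only Corollary \ref{cor:oracle}, and we make no claim about the conjecture of Ref.~\cite{BKS} without our two restrictions. It would be interesting to know whether Theorem \ref{th:lower}(a) still holds for small memory when the head may jump.

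\appendix

\section{Proof for blocks of samples}\label{app:block}

\begin{proof}[Proof of Lemma \ref{lem:block}]
For a block $x=(x^1,\dots,x^L)$ and $j\in\mathcal F$, put $z_j=\sum_i\ln(1+\epsilon x^i_j)$. Then $e^{z_j}$ is the density of $\mathcal R_j^{\otimes L}$ with respect to the uniform law $\mathcal R_0^{\otimes L}$. Under either law,
\begin{equation}\label{eq:tail}
\Pr\big[|z_j|>1/5\big]\le2n^{-4}.
\end{equation}
For $L=1$ the event is impossible, since $\epsilon\le1/9$. For $L>1$, each term has mean at most $\epsilon^2$ in absolute value and ranges over an interval of length at most $3\epsilon$. As $L\epsilon^2\le1/10$, Hoeffding's inequality gives the bound $2\exp(-1/(450L\epsilon^2))\le2n^{-4}$.

Fix a smooth compactly supported function $\varphi:\mathbb R\to[-1,1]$ with $\varphi(z)=2(e^z-1)$ for $|z|\le1/5$. Draw $x$ uniformly, and then draw the signs $s_j$ independently with means $\varphi(z_j)$. Let $\nu$ be the law of $s$. Our map sends $s$ to a draw from the conditional law of $x$ given $s$, chosen arbitrarily if $\nu(s)=0$.

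This map takes $\nu$ to the uniform law. It takes the measure $(1+s_j/2)\nu$ to the measure with density $1+\varphi(z_j)/2$. Applying Eq.~(\ref{eq:tail}) under both laws gives, for uniform $x$,
\begin{equation}\label{eq:clip}
\E\,\big|1+\varphi(z_j)/2-e^{z_j}\big|\le5n^{-4}.
\end{equation}
Randomized maps contract the $\ell_1$ norm, and $1+s_j/2\le3/2$. It thus remains to show $\|\nu-\nu_0\|_1=\Ord{n^{-2}}$.

Let $\nu'$ be the product of the marginals of $\nu$, and let $N=|\mathcal F|\le n^2$. By Eq.~(\ref{eq:clip}), $|\E s_j|\le10n^{-4}$, so $\|\nu'-\nu_0\|_1\le10n^{-2}$. For the star, the variables $z_j$ are independent under the uniform law. Then $\nu=\nu'$, and we are done.

For all pairs we use Lindeberg's replacement method. Let $\psi:\{\pm1\}^{\mathcal F}\to[-1,1]$, and extend it multilinearly. All partial derivatives of this extension are bounded by one on $[-1,1]^{\mathcal F}$. Hence the third partial derivatives of $G(z)=\psi((\varphi(z_j))_j)$ are bounded by an absolute constant. Also $\E_\nu\psi=\E\,G(z)$.

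The vector $z$ is a constant vector plus $\operatorname{artanh}(\epsilon)\sum_iy^i$, where $y^i=(x^i_j)_{j\in\mathcal F}$. The vectors $y^i$ are independent and have mean zero and identity covariance. Replace them one at a time by vectors of independent unbiased signs. The first two moments agree, so by Taylor's theorem each replacement changes $\E\,G(z)$ by $\Ord{N^3\epsilon^3}$. After all replacements the expectation is $\E_{\nu'}\psi$. Since $L\epsilon^2\le1$ and $\epsilon\le n^{-8}$, we conclude that $\|\nu-\nu'\|_1=\Ord{LN^3\epsilon^3}=\Ord{n^{-2}}$.
\end{proof}

\section{Proof for locally consistent RBMs}\label{app:greedy}

For a positive law on $\{\pm1\}^n$, let $p_{\pm\pm}$ be the law of $(X_u,X_v)$ given all other coordinates, and put $\theta_{uv}=\ln\frac{p_{++}p_{--}}{p_{+-}p_{-+}}$. We use the FKG inequality \cite{FKG} in the following form. If $\theta_{uv}\ge0$ for all pairs and all values of the other coordinates, then any two nondecreasing functions have nonnegative covariance. The hypothesis is preserved by conditioning on coordinates.

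\begin{proof}[Proof of Lemma \ref{lem:greedy}]
Flipping hidden spins, we may assume $J\ge0$. Put $w_v=\sum_kJ_{uk}J_{vk}$, which is either zero or at least $\alpha^2$. The visible law is proportional to $e^{f^{\mathsf T}x}\prod_k\cosh(g_k+\sum_iJ_{ik}x_i)$. On $[-\beta,\beta]$, the second derivative of $\ln\cosh$ lies between $\cosh^{-2}\beta$ and $1$. Therefore
\begin{equation}\label{eq:odds}
4w_v/\cosh^2\beta\le\theta_{uv}\le4w_v.
\end{equation}
The same holds for every pair, so the FKG inequality applies.

\emph{1) Missing neighbors have large scores.}
We prove a weighted form of Goel's covariance bound \cite{Goel}:
\begin{equation}\label{eq:cov}
C_u(v|A)\ge c_0w_v\qquad\text{for }v\notin A\cup\{u\}.
\end{equation}
Let $Z$ consist of the visible variables other than $X_u$ and $X_v$. Applying FKG with all but one coordinate of $Z$ fixed shows that $\E[X_u|Z]$ and $\E[X_v|Z]$ are nondecreasing. By FKG again, their covariance given $X_A$ is nonnegative. The law of total covariance gives $C_u(v|A)\ge\E\Cov(X_u,X_v|Z)$. Moreover,
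\[
\Cov(X_u,X_v|Z)=4p_{+-}p_{-+}(e^{\theta_{uv}}-1).
\]
Conditioning on the hidden layer shows that each $p_{\pm\pm}$ is at least $(1+e^{2\beta})^{-2}$. With Eq.~(\ref{eq:odds}), this proves Eq.~(\ref{eq:cov}).

By Eq.~(\ref{eq:odds}), the law of $X_u$ given the other visible nodes depends only on the nodes with $w_v>0$. Together with Eq.~(\ref{eq:cov}), this shows that $\mathcal N_2(u)=\{v:w_v>0\}$. It also shows that $C_u(v|A)=0$ whenever $A\supseteq\mathcal N_2(u)$.

\emph{2) A potential.}
Let $m_A=\E[X_u|X_A]$, let $m_*=m_{[n]\setminus\{u\}}$, and put $\mathcal E(A)=\E(m_*-m_A)^2$. Flipping $x_v$ changes the conditional log odds of $X_u$ by at most $4w_v$, and hence changes $m_*$ by at most $2w_v$. A variable with range of length $2a$ has variance at most $a^2$. Thus
\begin{equation}\label{eq:pot}
\mathcal E(A)\le\Big(\sum_{v\notin A\cup\{u\}}w_v\Big)^2.
\end{equation}
Since $C_u(v|A)=\E[(m_{A\cup\{v\}}-m_A)X_v]$, we also have
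\begin{equation}\label{eq:drop}
\mathcal E(A)-\mathcal E(A\cup\{v\})=\E(m_{A\cup\{v\}}-m_A)^2\ge C_u(v|A)^2.
\end{equation}

\emph{3) Estimation.}
We can write
\[
C_u(v|A)=\E[X_uX_v]-\sum_a\frac{\E[X_u\mathbf 1_{X_A=a}]\,\E[X_v\mathbf 1_{X_A=a}]}{\Pr[X_A=a]}.
\]
On the convex set $|x|,|y|\le p$, the function $xy/p$, taken to be zero at the origin, is $1$-Lipschitz in the $\ell_1$ norm. Hence $|\widehat C_u(v|A)-C_u(v|A)|$ is at most four times the $\ell_1$ error of the empirical law on $A\cup\{u,v\}$. There are $n^{\Ord1}$ patterns on at most $k^*+2$ nodes. By Hoeffding's inequality, $M=\Ord{\eta^{-2}\log n}$ samples make all scores with $|A|\le k^*$ accurate to within $\eta$, with probability at least $9/10$. Assume that this holds.

\emph{4) The iterations.}
At any moment when some neighbor is missing from $A$, let $v^*$ be a missing neighbor of largest weight $w$. By Eq.~(\ref{eq:pot}), $\mathcal E(A)\le d^2w^2$. Until $v^*$ has been added, Eq.~(\ref{eq:cov}) shows that each chosen node has true score at least $c_0w-2\eta\ge c_0w/2$. By Eq.~(\ref{eq:drop}), each such iteration lowers $\mathcal E$ by at least $c_0^2w^2/4$. So $v^*$ is added within $4d^2/c_0^2$ iterations. Repeating this argument at most $d$ times shows that $A\supseteq\mathcal N_2(u)$ at the end of the loop.

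In the final test, a neighbor has empirical score at least $c_0\alpha^2-\eta=3\eta$, and any other node has empirical score at most $\eta$. The output is therefore $\mathcal N_2(u)$.
\end{proof}

\end{document}
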